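# On the number of scenarios in approximate optimality conditions for robust semi-infinite multi-objective convex symmetric cone optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The approximate optimality theorem of Alzalg and Oulha certifies an $\epsilon$-solution of a robust symmetric cone program with one scenario per constraint, provided that the robust characteristic cone is closed and convex. We determine the price of dropping this qualification. Let each coefficient range over its own compact convex set, let $m$ be the number of variables, and let $d\ge1$ be the dimension of the manifold of extreme rays of the cone. We show that, once $N$ exceeds a constant depending on the cone, $N$ scenarios per constraint reproduce every multiplier combination of the constraints relaxed by order

$$
\Omega(N,m)=N^{-2/d}\min\Big\{1,\ \Big(\frac LN\Big)^{\frac{d-1}{2d+2}},\ \Big(\frac{L}{N^{(d-1)/d}}\Big)^{1/2}\Big\},\qquad L=\log\Big(3+\frac mN\Big).
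$$

This gives approximate optimality and duality theorems whenever the relaxed problem has a nonempty bounded sublevel set. Under a Slater condition with bounded data and a bounded sublevel set, and for large $N$, the tolerance $\epsilon$ increases by $O(\Omega(N,m))$. An example shows that this order is optimal for every non-polyhedral symmetric cone whenever $m/N$ exceeds a constant.

**Keywords** Robust symmetric cone optimization · Semi-infinite programming · Approximate optimality conditions · Approximate duality · Discrepancy

**Mathematics Subject Classification** 90C25 · 90C29 · 90C34 · 90C46 · 52A27

## 1 Introduction

A robust solution must be feasible in every scenario, whereas a Lagrange multiplier certificate mentions only finitely many. Jeyakumar and Li [1] proved one-scenario strong duality for robust semidefinite programs. Lee and Lee [2, 3] obtained $\epsilon$-optimality conditions for robust semidefinite and semi-infinite programs. Alzalg and Oulha [4] extended these to semi-infinite multi-objective programs over symmetric cones.

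These theorems assume that the robust characteristic cone is closed and convex. A qualification of this kind is necessary for one-scenario duality under all linear perturbations of the objective [5]; see also [6]. Without it, one can use sequential multiplier rules [7], or convexify the cone and use up to $m+1$ scenarios by Carathéodory's theorem (cf. [8]). To our knowledge, the accuracy attainable with $N\ll m$ scenarios has not been determined. This paper determines it up to constant factors.

Let $\mathcal J$ be a Euclidean Jordan algebra [9] with dimension $n$, rank $r$, identity $e$, inner product $x\bullet y=\operatorname{tr}(x\circ y)$ and norm $\|\cdot\|$. Its cone of squares defines the order $\succeq$. The set $\mathcal P$ of primitive idempotents generates this cone, and $\|c\|=\operatorname{tr}c=1$ for $c\in\mathcal P$. The set $\mathcal P$ is a finite union of compact smooth manifolds, whose largest dimension we call $d$ (Table 1). We assume that $d\ge1$, that is, that the cone is not polyhedral.

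**Table 1** Values of $d$

| Cone | $d$ |
|---|---|
| Second-order cone in $\mathbb R^n$ | $n-2$ |
| Real, complex, quaternion $r\times r$ semidefinite cones | $r-1,\ 2(r-1),\ 4(r-1)$ |
| Exceptional cone | $16$ |
| Product of cones | Largest $d$ of a factor |

Let $f_1,\dots,f_K:\mathbb R^m\to\mathbb R$ be convex and let $T$ be any index set. A *scenario* of constraint $t\in T$ is an element $a=(a_0,\dots,a_m)$ of $\mathcal V^{(t)}=\prod_{i=0}^m\mathcal V_i^{(t)}$. Writing $a(x)=a_0+\sum_{i=1}^m x_ia_i$, we study

$$
\text{(RSIMSP)}\qquad \min\ (f_1(x),\dots,f_K(x))\quad\text{s.t.}\quad a(x)\succeq0\quad\forall a\in\mathcal V^{(t)},\ t\in T .
$$

Let $\mathcal F$ be the feasible set, $f=\sum_kf_k$ and $v^*=\inf_{\mathcal F}f$. Let $T_u$ be the set of *uncertain* constraints, those for which $\mathcal V^{(t)}$ is not a singleton.

**Assumption 1.1** Every $\mathcal V_i^{(t)}\subseteq\mathcal J$ is nonempty, compact and convex.

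**Assumption 1.2** The value $v^*$ is finite.

A point $\bar x\in\mathcal F$ is an *$\epsilon$-solution* if $f(\bar x)\le v^*+\epsilon$. This is the notion used in the proof of [4, Theorem 3.1].

Our main results are Theorems 3.1 and 5.1. The first contains [4, Theorem 3.1] as a special case. Together they show that, under the Slater-type condition (S) of Sect. 3, for large $N$ and $m/N$, the worst-case increase of the tolerance caused by using $N$ scenarios has the order $\Omega(N,m)$ defined in the abstract. This equals $N^{-2}$ for $d=1$. For $d\ge2$ there are three regimes:

$$
\Omega(N,m)=\begin{cases}N^{-(d+3)/(2d)}L^{1/2},& L\le N^{(d-1)/(2d)},\\ N^{-2/d}(L/N)^{(d-1)/(2d+2)},& N^{(d-1)/(2d)}\le L\le N,\\ N^{-2/d},& L\ge N.\end{cases}
$$

In particular, there is a bound independent of $m$, $K$ and $T$.

The proofs reduce to a quadrature problem for $m$ arbitrary support functions on $\mathcal P$. Its two extreme exponents have precedents. The exponent $(d+3)/(2d)$ governs the approximation of zonoids by zonotopes [10–12], where the support functions are those of segments. That theory has been applied to noisy quantum measurements in [13], in a setting analogous to our relaxation. The exponent $2/d$ governs deterministic quadrature of all convex functions [14].

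We borrow the iterated removal of atoms from Matoušek [11] and Siegel [12], reweighting from Chazelle and Welzl [15], and the map $x\mapsto x+\nabla h(x)$ and independent caps from Dudley [16]. Lemma 2.1 is inspired by the area-sensitive approximation of [17] and by Klartag's use of the logarithmic Laplace transform [18]. The Fourier estimate in Sect. 5 follows the tradition of [19].

Section 2 proves that the $N$-scenario characteristic cone is nearly convex. Sections 3 and 4 derive the optimality and duality theorems, and Sect. 5 gives the extremal example. Constants $C,C_i$ and those implied by $\lesssim,\gtrsim,\asymp$ depend only on $\mathcal J$. Multiplying $N$ or $m$ by a constant changes $\Omega(N,m)$ by at most a constant factor.

## 2 The robust characteristic cone

Let $\mathcal D_N$ be the set of affine functions

$$
\ell(x)=\sum_{t\in T}\sum_{j=1}^N z^{(t,j)}\bullet a^{(t,j)}(x)+\rho,\qquad z^{(t,j)}\succeq0,\quad a^{(t,j)}\in\mathcal V^{(t)},\quad\rho\ge0,\tag{1}
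$$

with finitely many nonzero $z^{(t,j)}$. Up to the sign of the constant term, $\mathcal D_1$ is the robust characteristic cone of [4].

For compact convex $V\subseteq\mathcal J$, put $h_V(z)=\max_{v\in V}z\bullet v$ and $\tau(V)=\frac12(\max_V\operatorname{tr}+\min_V\operatorname{tr})$. For $t\in T_u$ let

$$
\tau_t(x)=\tau(\mathcal V_0^{(t)})+\sum_{i=1}^m x_i\,\tau(\mathcal V_i^{(t)}).
$$

By convexity, $\tau_t=\operatorname{tr}a(\cdot)$ for some scenario $a$. For $t\notin T_u$ let $\tau_t=0$.

For $\omega\ge0$, let $\mathcal E_\omega$ be the convex cone generated by the constant $1$ and the functions

$$
z\bullet\big(a(\cdot)+\omega\tau_t(\cdot)e\big),\qquad z\succeq0,\quad a\in\mathcal V^{(t)},\quad t\in T.
$$

Then $\mathcal E_0=\operatorname{co}\mathcal D_1\subseteq\mathcal D_{m+1}$. Our aim is the inclusion $\mathcal E_\omega\subseteq\mathcal D_N$ for small $\omega$.

We begin with some preliminaries. Let $I=[0,1]^d$. Let $\mathcal C$ be the class of convex $2$-Lipschitz functions $h$ on $\mathbb R^d$ with $h(0)=0$ and $h(x)\ge2|x|-3\sqrt d$. The conjugate $h^*$ of such a function lies in $[0,3\sqrt d]$ for $|p|\le2$ and is infinite elsewhere. Any convex $1$-Lipschitz $h$ with $h(0)=0$ agrees on $I$ with $\max\{h,2|\cdot|-3\sqrt d\}\in\mathcal C$.

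For a finite set $G$, let $\operatorname{osc}_Gh$ be the uniform distance on $G$ from $h$ to the affine functions. We write $\mu(h)=\int h\,d\mu$.

The first proposition is Bronshtein's theorem [20]. The second is the partial coloring theorem of Lovett and Meka [21], with its rounding tolerance sent to zero.

**Proposition 2.1** *For $0<\sigma\le1$, the class $\mathcal C$ contains a $\sigma$-net for the uniform norm on $I$ with at most $\exp(C\sigma^{-d/2})$ elements.*

**Proposition 2.2** *For $X^1,\dots,X^m\in\mathbb R^k$ there is $y\in[-1,1]^k$, with at least $k/2$ coordinates equal to $\pm1$, such that $|\langle y,X^i\rangle|\le C|X^i|\sqrt{\log(3+m/k)}$ for all $i$.*

We also use the standard bound, for independent random signs $y$ and a finite set $\mathcal Y$ of vectors,

$$
\mathbb E\max_{Y\in\mathcal Y}|\langle y,Y\rangle|\le\sqrt{2\log(2|\mathcal Y|)}\,\max_{Y\in\mathcal Y}|Y|.\tag{2}
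$$

The next lemma shows that the sharply bent part of a convex function has small entropy.

**Lemma 2.1** *Let $d\ge2$ and $0<\sigma_0\le\min\{1,\rho\}$. There is a family $\mathcal G$ of functions, each defined on a subset of $\mathbb R^d$, with $\log|\mathcal G|\lesssim\rho\,\sigma_0^{-(d+1)/2}$ and the following property. For every $h\in\mathcal C$ there is $g\in\mathcal G$ such that $|g-h|\le\sigma_0$ on $\operatorname{dom}g$, and $\operatorname{dom}g$ contains every finite $G\subset I$ with $\operatorname{diam}G\le\rho$ and $\operatorname{osc}_Gh\ge\sigma_0$.*

**Proof** *Step 1: local norms.* Fix $p_x\in\partial h(x)$ and put $\phi_x(p)=h(x)+h^*(p)-\langle p,x\rangle$. The $\sigma$-subdifferential is $\partial_\sigma h(x)=\{\phi_x\le\sigma\}$. Since $\phi_x$ is convex, nonnegative and zero at $p_x$,

$$
\partial_\sigma h(x)\subseteq\partial_{k\sigma}h(x)\subseteq p_x+k(\partial_\sigma h(x)-p_x)\qquad(k\ge1).\tag{3}
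$$

Define the norm

$$
|u|_{x,\sigma}=\sigma^{-1}\max\{\langle p-p',u\rangle:p,p'\in\partial_\sigma h(x)\}.
$$

By (3), $|u|_{x,2\sigma}\le|u|_{x,\sigma}\le2|u|_{x,2\sigma}$. For $x\in I$ we have $\phi_x\le7\sqrt d$ on $\{|p|\le2\}$, so (3) also gives $|u|_{x,\sigma}\gtrsim|u|$ when $\sigma\le1$.

Suppose that $|u|_{x,\sigma}\le\frac14$. By (3), $|\langle p-p_x,u\rangle|\le\frac14\max\{\sigma,\phi_x(p)\}$ for all $p$. Hence

$$
D:=h(x+u)-h(x)-\langle p_x,u\rangle=\sup_p\{\langle p-p_x,u\rangle-\phi_x(p)\}\in[0,\sigma/4].\tag{4}
$$

The identity $\phi_{x+u}(p)=\phi_x(p)+D-\langle p-p_x,u\rangle$ then gives

$$
\partial_\sigma h(x)\subseteq\partial_{2\sigma}h(x+u),\qquad\partial_\sigma h(x+u)\subseteq\partial_{2\sigma}h(x).\tag{5}
$$

Thus the norms at $x$ and $x+u$ agree within a factor $2$.

Put $s=\sigma_0/(4\rho)$ and $E=\{x\in I:\operatorname{diam}\partial_{\sigma_0}h(x)\ge s\}$. By (4), every set $G$ in the statement lies in $E$.

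*Step 2: covering $E$.* Let $\sigma_0\le\sigma\le1$ and

$$
\Psi(x)=\sigma\log\int\exp\big((\langle p,x\rangle-h^*(p))/\sigma\big)\,dp .
$$

This function is smooth and convex, with $|\nabla\Psi|\le2$. Its Hessian $H_x$ is $\sigma^{-1}$ times the covariance of the density proportional to $\exp(-\phi_x/\sigma)$. The last function is at least $\exp(-1)$ on $\partial_\sigma h(x)$, and at most $\exp(-k)$ outside the last set in (3). Its variance in each direction is therefore comparable to the squared width of $\partial_\sigma h(x)$. That is, $\langle H_xu,u\rangle\asymp\sigma|u|_{x,\sigma}^2$.

For $x\in E$, let $B_x=\{x+u:|u|_{x,\sigma}\le\frac1{40}\}$. Its volume is $\asymp\sigma^{d/2}(\det H_x)^{-1/2}$. On $B_x$ the Hessian is comparable to $H_x$, and $\lambda_{\max}(H_x)\gtrsim s^2/\sigma$. Since $\det(\mathrm{Id}+H)\ge(\lambda_{\max}(H)\det H)^{1/2}$,

$$
\int_{B_x}\det(\mathrm{Id}+H_y)\,dy\gtrsim s\,\sigma^{(d-1)/2}.
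$$

All $B_x$ lie in a fixed ball. The integral over that ball is $\lesssim1$, because $y\mapsto y+\nabla\Psi(y)$ is injective and moves points by at most $2$. The set $Z_\sigma\subseteq E$ of centers of a maximal disjoint family of these balls therefore satisfies $|Z_\sigma|\lesssim s^{-1}\sigma^{-(d-1)/2}$. By maximality and (5), every $x\in E$ has some $x'\in Z_\sigma$ with $|x-x'|_{x',\sigma}\le\frac18$.

*Step 3: encoding.* Consider centrally symmetric convex bodies in $\mathbb R^{d+1}$, each dilated about its own center. Call two of them *close* if each lies in the $\sqrt2$-dilate of the other. Take a maximal family with no two close members, and let $\mathcal N$ consist of their $\sqrt2$-dilates. Every body $R$ then has some $R'\in\mathcal N$ with $R\subseteq R'\subseteq2R$.

Moreover, only boundedly many members of $\mathcal N$ lie in $CR$ and have volume at least $\operatorname{vol}(R)/C$. Indeed, closeness is affine invariant, so we may put $R$ in John position. The bodies in question then lie in a fixed ball and contain concentric balls of fixed radius. They are thus uniformly separated in the Hausdorff metric, and Blaschke's selection theorem bounds their number.

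For each level $\sigma=2^k\sigma_0\le1$, $k\ge0$, and each $x\in Z_\sigma$, choose such an $R'$ for

$$
R(x,\sigma)=\{(x+u,\ h(x)+\langle p_x,u\rangle+y):\ |u|_{x,\sigma}\le\tfrac18,\ |y|\le\sigma/4\}.
$$

Call the resulting family $\mathcal R_\sigma\subset\mathcal N$. At the top level, its members lie in a fixed ball and have volume $\gtrsim1$, so there are boundedly many possible families.

At a lower level, each $x\in Z_\sigma$ has some $x'\in Z_{2\sigma}$ with $|x-x'|_{x',2\sigma}\le\frac18$. By (5), the norms $|\cdot|_{x,\sigma}$ and $|\cdot|_{x',2\sigma}$ are comparable, and $p_x\in\partial_{4\sigma}h(x')$. With (4), this shows that $R(x,\sigma)\subseteq CR(x',2\sigma)$ and that the two volumes are comparable. Given $\mathcal R_{2\sigma}$, there are therefore at most $2^{C|\mathcal R_{2\sigma}|}$ possibilities for $\mathcal R_\sigma$.

Summing a geometric series, we find at most $\exp(Cs^{-1}\sigma_0^{-(d-1)/2})$ possibilities for $\mathcal R_{\sigma_0}$ as $h$ varies. Define $g(x)=\min\{y:(x,y)\in\bigcup\mathcal R_{\sigma_0}\}$ wherever this set is nonempty. Then $E\subseteq\operatorname{dom}g$, and (4) gives $|g-h|\le\sigma_0$. $\square$

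We now group arbitrary points so that each convex function is nearly affine on most groups. Put $n_1=n+d+3$.

**Lemma 2.2** *Let $d\ge2$, $M\ge C$ and $\eta=M^{-1/d}$. Any set of at least $M/2$ points of $I$ contains $M'=\lfloor M/(4n_1)\rfloor$ disjoint $n_1$-point subsets $G_j$ of diameter $\lesssim\eta$ such that*

$$
\#\{j:\operatorname{osc}_{G_j}h\ge U\eta^2\}\lesssim M/U\qquad(h\in\mathcal C,\ U>0).\tag{6}
$$

**Proof** We choose the groups successively. At least $M/4$ points are always unused.

Take finitely many $h_i\in\mathcal C$, subgradient selections $p_i$, and weights $w_i\ge0$ summing to $1$. Put $p=\sum w_ip_i$. The points $x+p(x)$ lie in a fixed cube. By the pigeonhole principle, there is a group $G$ of $n_1$ unused points whose images have diameter $\lesssim\eta$. For $x,x'\in G$,

$$
|x-x'|^2+2\sum_iw_i\langle p_i(x)-p_i(x'),x-x'\rangle\lesssim\eta^2,
$$

and every term is nonnegative. For fixed $x\in G$, convexity gives $\operatorname{osc}_Gh_i\le\sum_{x'\in G}\langle p_i(x)-p_i(x'),x-x'\rangle$. Hence, for some $C_1\ge1$,

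$$
\operatorname{diam}G\lesssim\eta,\qquad\sum_iw_i\operatorname{osc}_Gh_i\le C_1\eta^2.\tag{7}
$$

The diameter bound implies $\operatorname{osc}_Gh\le C_2\eta$ for all $h\in\mathcal C$.

For each power of two $U\in[2C_1,C_2/\eta]$, take a $U\eta^2$-net $\mathcal B_U$ from Proposition 2.1. Since $d\ge2$, we have $\log|\mathcal B_U|\lesssim M/U$. Give each pair $(U,h)$ with $h\in\mathcal B_U$ the initial weight $w_{U,h}=U^{-2}|\mathcal B_U|^{-1}$.

At each step, choose $G$ satisfying (7) for the normalized current weights. Then multiply $w_{U,h}$ by $(1+\chi_{U,h})(1-C_1/U)$, where $\chi_{U,h}$ is the indicator of $\operatorname{osc}_Gh\ge U\eta^2$. The potential $\sum Uw_{U,h}$ is initially at most $1$. By (7), each step changes it by at most $\sum w_{U,h}(U\chi_{U,h}-C_1)\le0$.

If $\chi_{U,h}=1$ at $k$ steps, it follows that $2^k\le U|\mathcal B_U|\exp(2C_1M/U)$. Since $U^2\lesssim M$, this gives $k\lesssim M/U$.

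For general $h$ and $8C_1\le U\le C_2/\eta$, approximate $h$ in the net of the level lying in $(U/4,U/2]$. For all other $U$, (6) is trivial. $\square$

**Lemma 2.3** *Let $N\ge C$, let $\mu$ be a finitely supported probability measure on $\mathcal P$, and let $V_1,\dots,V_m$ be nonempty compact convex subsets of the unit ball of $\mathcal J$. There is a probability measure $\nu$ on $\mathcal P$, with at most $N$ atoms and the same barycenter as $\mu$, such that $|\mu(h_{V_i})-\nu(h_{V_i})|\lesssim\Omega(N,m)$ for all $i$.*

**Proof** Cover $\mathcal P$ by finitely many sets $\psi(I)\subseteq\mathcal P$, where $\psi:\mathbb R^d\to\mathcal J$ is smooth with compact support. Split $\mu$ accordingly, and lift and normalize each piece. The functions $h_{V_i}\circ\psi+C\sqrt{1+|x|^2}$ are convex and uniformly Lipschitz.

It therefore suffices to compress a probability measure $\mu$ on $I$ for $m$ functions $h\in\mathcal C$, while exactly preserving the integrals of a space $\mathcal L$. Here $\mathcal L$ is spanned by the affine functions, the coordinates of $\psi$ and $\sqrt{1+|x|^2}$, so $\dim\mathcal L<n_1$.

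Suppose that $\mu$ has $M>N$ atoms, and put $\eta=M^{-1/d}$. At least $M/2$ atoms have mass at most $2/M$. If $d\ge2$, group them by Lemma 2.2. If $d=1$, split them into consecutive $n_1$-point blocks and keep the $M'$ shortest, which have length $\lesssim1/M$.

On each $G_j$ choose a signed measure $\zeta_j$ annihilating $\mathcal L$, scaled so that $|\zeta_j|\le\mu$ with equality at some atom. Put $X_j(g)=M\zeta_j(g)/(2n_1\eta^2)$. Then $|X_j(g)|\le\eta^{-2}\operatorname{osc}_{G_j}g$ for every function $g$ on $G_j$.

We claim that some $y\in[-1,1]^{M'}$, with at least $M'/2$ coordinates $\pm1$, satisfies

$$
D:=\max_h|\langle y,X(h)\rangle|\lesssim M\eta^{-2}\,\Omega(M,m).\tag{8}
$$

For $d=1$, the increments of $h'$ over the blocks sum to at most $4$. Hence $\sum_j|X_j(h)|\lesssim M$, and any signs will do.

Let $d\ge2$. By (6),

$$
\sum_j\min\{U,|X_j(h)|\}^2\lesssim MU,\qquad|X(h)|^2\lesssim M/\eta.\tag{9}
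$$

For a power of two $U\in[1,1/\eta]$, let $g$ approximate $h$ as in Lemma 2.1, with $\sigma_0=U\eta^2$ and $\rho=C\eta$. Put $Y_j^U(h)=X_j(g)$ if $G_j\subseteq\operatorname{dom}g$ and $|X_j(g)|>2U$, and put $Y_j^U(h)=0$ otherwise.

If $G_j\subseteq\operatorname{dom}g$, then $|X_j(h)-X_j(g)|\le U$. If not, then $|X_j(h)|<U$. Consequently

$$
|X_j(h)-Y_j^U(h)|\le\min\{3U,|X_j(h)|\}.
$$

For $U>1/\eta$ put $Y^U=0$. In all cases (9) gives $|X(h)-Y^U(h)|^2\lesssim MU$, and $Y^U$ takes at most $\exp(CMU^{-(d+1)/2})$ values. Apply (2) to the differences $Y^U-Y^{2U},\ Y^{2U}-Y^{4U},\dots$, noting that $MU^{-(d+1)/2}\ge1$ for $U\le1/\eta$. For random signs this gives

$$
\mathbb E\max_h|\langle y,Y^U(h)\rangle|\lesssim MU^{-(d-1)/4}.
$$

We now have three ways to choose $y$. Write $L_M=\log(3+m/M)$.

1. With $U=1$ the remainder has $\ell_1$-norm at most $3M$, so some signs give $D\lesssim M$.
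2. If $\log2m\le M$, take $U\asymp(M/\log2m)^{2/(d+1)}$ and apply (2) to the $m$ remainders. Some signs give
$$D\lesssim\sqrt{MU\log2m}+MU^{-(d-1)/4}\lesssim M\big((\log2m)/M\big)^{(d-1)/(2d+2)}.$$
If $\log 2m>M$, the final bound follows from choice 1.
3. Proposition 2.2 and (9) give $D\lesssim\sqrt{L_MM/\eta}=M(L_M/M^{(d-1)/d})^{1/2}$.

If $m\ge M^2$, then $\log2m\asymp L_M$. If $m<M^2$, the third term in the definition of $\Omega(M,m)$ is the smallest, up to a constant factor. This proves (8).

Both measures $\mu\pm\sum_jy_j\zeta_j$ are probability measures and agree with $\mu$ on $\mathcal L$. By (8), they change each $\mu(h)$ by $\lesssim\Omega(M,m)$. One of them has at most $M-M'/4$ atoms.

Repeat until at most $N$ atoms remain. Since $\Omega(M,m)\le(N/M)^{2/d}\Omega(N,m)$ and $M$ decreases geometrically, the errors sum to $\lesssim\Omega(N,m)$. $\square$

**Theorem 2.1** *Under Assumption 1.1, $\mathcal E_\omega\subseteq\mathcal D_N$ in each of the following cases:*

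*(i) $N\ge C_0$ and $\omega=C_0\,\Omega(N,m)$, for a suitable constant $C_0$;*

*(ii) $N\ge3n$ and $\omega=2n\sqrt{2\log(2m+3)/(\lfloor N/n\rfloor-2)}$.*

**Proof** We treat each constraint separately and drop the index $t$. If $t\notin T_u$, its multipliers can be added and one scenario suffices.

If $t\in T_u$, decompose the multipliers spectrally. After scaling, the contribution of $t$ is

$$
\ell(x)=\sum_l\mu_l\,c_l\bullet a^l(x)+\omega\tau_t(x),
$$

where $\mu=\sum_l\mu_l\delta_{c_l}$ is a probability measure on $\mathcal P$. It suffices to find $z_1,\dots,z_N\succeq0$ with

$$
\sum_jh_V(z_j)\ge\mu(h_V)+\omega\tau(V)\qquad\text{for }V=\pm\mathcal V_0,\dots,\pm\mathcal V_m.\tag{10}
$$

Indeed, since $\tau(-V)=-\tau(V)$, the $i$th coefficient of $\ell$ then lies in $[-\sum_jh_{-\mathcal V_i}(z_j),\sum_jh_{\mathcal V_i}(z_j)]$. By convexity it equals $\sum_jz_j\bullet a_i^{(j)}$ for some $a_i^{(j)}\in\mathcal V_i$. These choices can be made independently for each $i$, so $\ell\in\mathcal D_N$.

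For each $V$ in (10), let $u\in V$ maximize the trace. Let $v\in V$ be farthest from $u$, and put $\rho_V=\|u-v\|$. We claim that some $\nu$ with at most $N-2n$ atoms and the barycenter of $\mu$ satisfies

$$
\nu(h_V)\ge\mu(h_V)-\omega\rho_V/(2n)\quad\text{for all these }V.\tag{11}
$$

Because the barycenters agree, singletons can be ignored and each remaining $V$ can be replaced by $(V-u)/\rho_V$. In case (i), Lemma 2.3 then proves the claim.

In case (ii) we use Maurey's empirical method. The probability measures on the support of $\mu$ with the same barycenter form a polytope whose vertices have at most $n$ atoms. Write $\mu$ as a mixture of vertices, and average $\lfloor N/n\rfloor-2$ independent draws. By Hoeffding's inequality, each of the $2m+2$ inequalities (11) fails with probability at most $1/(2m+3)$. This proves the claim.

Let $o_1,\dots,o_n$ be an orthonormal basis of $\mathcal J$. Then $e\pm o_l\succeq0$. Pairing $e+o_l$ and $e-o_l$ with $u$ and $v$ in the better order gives

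$$
\frac1{2n}\sum_{l,\pm}h_V(e\pm o_l)\ge\frac{\operatorname{tr}u+\operatorname{tr}v}2+\frac1{2n}\sum_l|o_l\bullet(u-v)|\ge\tau(V)+\frac{\rho_V}{2n}.
$$

With (11), this shows that the elements $\nu(\{c\})c$ and $\omega(e\pm o_l)/(2n)$ satisfy (10). $\square$

## 3 $\epsilon$-Optimality theorem

We say that $\mathrm{KKT}_N(\gamma)$ *holds at* $\bar x\in\mathcal F$ if there are multipliers and scenarios as in (1), numbers $\epsilon_k\ge0$, and $\xi_k\in\partial_{\epsilon_k}f_k(\bar x)$ such that

$$
\sum_{k=1}^K\xi_k=\sum_{t\in T}\sum_{j=1}^N\big(z^{(t,j)}\bullet a_1^{(t,j)},\dots,z^{(t,j)}\bullet a_m^{(t,j)}\big),
$$

$$
\sum_{k=1}^K\epsilon_k+\sum_{t\in T}\sum_{j=1}^Nz^{(t,j)}\bullet a^{(t,j)}(\bar x)\le\gamma .
$$

For $N=1$ these are equivalent to the conditions of [4, Theorem 3.1]. We first record two standard lemmas.

**Lemma 3.1** *Let $\mathcal E$ be a convex cone of affine functions containing $1$, and let $X=\{x:\ell(x)\ge0\ \forall\ell\in\mathcal E\}$ be nonempty. Suppose that either $\mathcal E$ is closed and $\beta\le\inf_Xf$, or $f$ has a nonempty bounded sublevel set on $X$ and $\beta<\inf_Xf$. Then $f-\ell\ge\beta$ on $\mathbb R^m$ for some $\ell\in\mathcal E$.*

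**Proof** In the first case, Fenchel's duality theorem [22, Theorem 31.1] gives an affine $\ell\le f-\beta$ that is nonnegative on $X$. By the nonhomogeneous Farkas lemma [8, Chapter 3], every affine function nonnegative on $X$ belongs to $\operatorname{cl}\mathcal E=\mathcal E$.

In the second case, take $\ell=0$ if $\{f\le\beta\}$ is empty. Otherwise, this set and the sets $\{\ell\ge0\}$, $\ell\in\mathcal E$, have no common point and no common recession direction. By Helly's theorem [22, Corollary 21.3.2], finitely many of them have no common point. Apply the first case to the closed cone generated by $1$ and the corresponding functions $\ell$. $\square$

**Lemma 3.2** *Let $\bar x\in\mathcal F$, and let $\ell$ be as in (1) with $\rho=0$. Its multipliers and scenarios satisfy $\mathrm{KKT}_N(\gamma)$ at $\bar x$ if and only if $f-\ell\ge f(\bar x)-\gamma$ on $\mathbb R^m$.*

**Proof** The inequality says that $\gamma'=\gamma-\ell(\bar x)\ge0$ and $\nabla\ell\in\partial_{\gamma'}f(\bar x)$. By the sum rule [23, Theorem XI.3.1.1], this set is the union of the sets $\sum_k\partial_{\epsilon_k}f_k(\bar x)$ over $\epsilon_k\ge0$ with $\sum_k\epsilon_k\le\gamma'$. $\square$

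Define the relaxed feasible set and the corresponding decrease of the optimal value by

$$
\mathcal F_\omega=\{x:a(x)+\omega\tau_t(x)e\succeq0\ \ \forall a\in\mathcal V^{(t)},\,t\in T\}\supseteq\mathcal F,\qquad\Delta(\omega)=v^*-\inf_{\mathcal F_\omega}f .
$$

For an explicit rate we use the following condition.

**(S)** There is $x^0\in\mathcal F$ such that $S=\{x\in\mathcal F:f(x)\le f(x^0)\}$ and $\bigcup_{t\in T_u}\mathcal V^{(t)}$ are bounded, and
$$a(x^0)\succeq e,\qquad\operatorname{tr}a(x)\le\kappa\qquad(x\in S,\ a\in\mathcal V^{(t)},\ t\in T_u).$$

A uniform Slater margin can always be scaled to $e$, and boundedness guarantees that a finite $\kappa\ge0$ exists.

**Theorem 3.1** *(Approximate optimality theorem) Let $(N,\omega)$ be as in Theorem 2.1, or let it be any other pair with $\mathcal E_\omega\subseteq\mathcal D_N$. Let $\delta\in\mathbb R$, and suppose that one of the following holds:*

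*(a) $\mathcal E_\omega$ is closed and $\delta\ge\Delta(\omega)$;*

*(b) $f$ has a nonempty bounded sublevel set on $\mathcal F_\omega$, and $\delta>\Delta(\omega)$;*

*(c) condition (S) holds, $\kappa\omega\le\frac12$, and $\delta>2\kappa\omega\,(f(x^0)-v^*)$.*

*Then $\mathrm{KKT}_N(\epsilon+\delta)$ holds at every $\epsilon$-solution $\bar x$, with multipliers and scenarios independent of $\epsilon$ and $\bar x$. Conversely, every $\bar x\in\mathcal F$ at which $\mathrm{KKT}_N(\gamma)$ holds is a $\gamma$-solution.*

**Proof** In cases (a) and (b), Lemma 3.1 gives $\ell\in\mathcal E_\omega\subseteq\mathcal D_N$ with

$$
f-\ell\ge v^*-\delta\quad\text{on }\mathbb R^m.\tag{12}
$$

We may drop the constant $\rho$ from $\ell$. Since $v^*\ge f(\bar x)-\epsilon$, Lemma 3.2 gives the conclusion.

We next reduce (c) to (b). Let $x\in\mathcal F_\omega$ with $f(x)\le f(x^0)$. Let $\theta\in[0,1]$ be least such that $y=(1-\theta)x+\theta x^0\in\mathcal F$. Then $y\in S$. For $t\in T_u$ and $a\in\mathcal V^{(t)}$ we have $a(y)+\omega\tau_t(y)e\succeq\theta e$, and hence $a(y)\succeq(\theta-\kappa\omega)e$.

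The remaining constraints hold on the whole segment $[x,x^0]$. If $\theta>\kappa\omega$, boundedness of the data would allow us to decrease $\theta$. Thus $\theta\le\kappa\omega\le\frac12$.

It follows that the points $x=(y-\theta x^0)/(1-\theta)$ form a bounded set. Also, $v^*\le(1-\theta)f(x)+\theta f(x^0)$ gives $v^*-f(x)\le2\kappa\omega(f(x^0)-v^*)$. So (b) holds.

The converse follows from Lemma 3.2, because $\ell\ge0$ on $\mathcal F$. $\square$

**Remark 3.1** If $\mathcal D_1$ is closed and convex, then $\mathcal E_0=\mathcal D_1$. Case (a) with $N=1$ and $\omega=\delta=0$ is then [4, Theorem 3.1].

**Remark 3.2** Case (b) involves no constraint qualification. Taking traces shows that $\tau_t\ge0$ on $\mathcal F_\omega$, so these closed convex sets decrease to $\mathcal F$ as $\omega\downarrow0$. If the minimizers of $f$ on $\mathcal F$ form a nonempty bounded set, the boundedness in (b) therefore holds for all small $\omega$, and $\Delta(\omega)\to0$.

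## 4 $\epsilon$-Duality theorems

The Wolfe-type dual with $N$ scenarios and tolerance $\gamma$ is

$$
(\mathrm{RSIMSD}_{N,\gamma})\qquad\max_{y,\ell}\ f(y)-\ell(y)\quad\text{s.t.}\quad\nabla\ell\in\sum_k\partial_{\epsilon_k}f_k(y),\quad\epsilon_k\ge0,\quad\sum_k\epsilon_k\le\gamma,
$$

where $\ell$ is as in (1) with $\rho=0$. For $N=1$, its approximate solutions are those of the dual in [4].

**Theorem 4.1** *(Approximate weak duality theorem) If $x\in\mathcal F$ and $(y,\ell)$ is feasible for $\mathrm{RSIMSD}_{N,\gamma}$, then $f(x)\ge f(y)-\ell(y)-\gamma$.*

**Proof** Adding the $\epsilon_k$-subgradient inequalities gives $f(x)\ge f(y)+\ell(x)-\ell(y)-\gamma$, and $\ell(x)\ge0$. $\square$

**Theorem 4.2** *(Approximate strong duality theorem) Under the hypotheses of Theorem 3.1, there is $\ell$ such that, for every $\epsilon$-solution $\bar x$, the pair $(\bar x,\ell)$ is an $(\epsilon+2\delta)$-solution of $\mathrm{RSIMSD}_{N,\epsilon+\delta}$.*

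**Proof** Take $\ell$ from (12). The pair is feasible by Theorem 3.1, and its value is at least $v^*-\delta$. By Theorem 4.1, no dual value exceeds $v^*+\epsilon+\delta$. $\square$

When $\mathcal D_1$ is closed and convex, this replaces $2\epsilon$ by $\epsilon$ in [4, Theorem 4.2].

## 5 An extremal example

We show that the order $\Omega(N,m)$ cannot be improved. The uncertainty sets will come from functions with parallel creases, each of which can be displaced independently on many patches.

Let $q\ge2$ and $\lambda\in[1,q]$ be powers of two, to be chosen later. Put

$$
M=q^d,\qquad\Lambda=\{1,\dots,q\}^d,\qquad U=\min\{q,\lambda^2\},\qquad p=d+2,
$$

and write $y=(y',y_d)\in\mathbb R^d$.

Partition $[\frac12,q+\frac12]^{d-1}$ into cubes $Q$ of side $\lambda$. Choose smooth functions $0\le\beta_Q\le1$, supported in the interior of $Q$ and equal to $1$ on the closed concentric cube of half the side, with $\|D^k\beta_Q\|\lesssim\lambda^{-k}$ for $k\le2$. For $d=1$ there is one $Q$, and $\beta_Q=1$. Fix a smooth convex $\varphi$ with $\varphi(s)=\max\{s,0\}$ for $|s|\ge1$.

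Let $u\in\{0,\dots,q-1\}^{d-1}$, let $j$ range over the integers in $[-4dq,4dq)$, and put $s_{u,j}(y)=y_d-\langle u,y'\rangle/q-j$. For a residue $b$ modulo $U$, and numbers $\theta_{j,Q}\in\{0,\dots,p\}$ given for $j\equiv b$, define

$$
\Theta_{u,b,\theta}=U\sum_{j\equiv b}\Big[\varphi(s_{u,j}-\beta_j)+\beta_j\,\varphi'(s_{u,j}/U)\Big],\qquad\beta_j(y)=\sum_Q\theta_{j,Q}\beta_Q(y').
$$

Let $\bar\Theta$ be the average over $(u,b,\theta)$. The *test functions* are all the $\Theta_{u,b,\theta}$, together with $-\bar\Theta$ and $-\operatorname{dist}(\cdot,\Lambda)^2$.

The $j$th summand is locally affine where $|s_{u,j}|>U+p+1$, so boundedly many summands contribute to the Hessian at any point. Since $U\le\lambda^2$, each contribution is a bounded matrix plus a positive semidefinite matrix of norm $\lesssim U$. The latter vanishes unless $|s_{u,j}|\le p+1$. Averaging over $b$ shows that $\bar\Theta$ has bounded Hessian. Hence every test function $\Theta$ satisfies

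$$
\Theta+C|y|^2\ \text{is convex},\qquad|\Theta(y)|\lesssim q^2+|y|^2.\tag{13}
$$

For a signed measure $\zeta$, or a combination of point evaluations and their derivatives, define

$$
\gamma_{u,j,Q}=\sum_{i=0}^p(-1)^i\binom pi\varphi(s_{u,j}-i\beta_Q),\qquad A\zeta=\big(q^{1-d}\zeta(\gamma_{u,j,Q})\big)_{u,j,Q}.
$$

The function $\gamma_{u,j,Q}$ and its Hessian are bounded, and both vanish unless $y'\in Q$ and $|s_{u,j}|\le p+1$. We identify $w\in\mathbb R^\Lambda$ with a signed measure and put $R=M\lambda^{-(d-1)/2}$.

**Lemma 5.1** *We have $\|Aw\|_1\lesssim RM^{-1/2}|w|$ for all $w\in\mathbb R^\Lambda$. If $w$ consists of independent random signs, then $\mathbb E\|Aw\|_1\gtrsim R$.*

**Proof** Fix $Q$, and regard $B(u,j)=w(\gamma_{u,j,Q})$ as a function of real $u$ and $j$. Put

$$
F_{g'}(s)=\sum_i(-1)^i\binom pi\varphi(s-i\beta_Q(g')),\qquad W_{g'}(\xi)=\sum_{g_d}w_g\exp(2\pi\mathrm i\xi g_d).
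$$

The Fourier transform of $B$ in $j$, up to the sign of the frequency, is

$$
\sum_{g'\in Q}\widehat{F_{g'}}(\xi)\,W_{g'}(\xi)\exp(-2\pi\mathrm i\xi\langle u,g'\rangle/q).
$$

Since $F_{g'}''$ is a $p$th difference of $\varphi''$, we have $|\widehat{F_{g'}}(\xi)|\lesssim|\xi|^d|\widehat{\varphi''}(\xi)|$, and the right side decreases rapidly.

The transform has period $q/|\xi|$ in each coordinate of $u$. The interval $[0,q]$ is covered by whole periods of total length at most $q(1+1/|\xi|)$. Each derivative in $u$ or $j$ multiplies the coefficients by at most $2\pi|\xi|$. For $\alpha\in\{0,1\}^d$, the theorems of Plancherel and Parseval therefore give

$$
\int_{[0,q]^{d-1}\times\mathbb R}|\partial^\alpha B|^2\lesssim q^{d-1}\sum_{g'\in Q}\int\frac{|W_{g'}(\xi)|^2}{1+\xi^2}\,d\xi\lesssim q^{d-1}\sum_{g:\,g'\in Q}w_g^2 .
$$

On each unit cube, $\sup|B|^2\lesssim\sum_\alpha\int|\partial^\alpha B|^2$. Summing over these cubes and over $Q$, we obtain $\sum_\gamma|w(\gamma)|^2\lesssim q^{d-1}|w|^2$. There are $8dM(q/\lambda)^{d-1}$ functions $\gamma$, so the Cauchy–Schwarz inequality proves the first claim.

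For the second claim, note that at least $2^{1-d}M$ points $g\in\Lambda$ have $\beta_Q(g')=1$ for some $Q$. For these points $F_{g'}$ is one fixed function $F$. The sum $\sum_{j\in\mathbb Z}F(s-j)^2$ is continuous and periodic in $s$. It is positive, because $\varphi$ is not a polynomial on any coset of $\mathbb Z$. Our range of $j$ contains all nonzero terms, so

$$
\sum_\gamma\|\gamma\|_{\ell_2(\Lambda)}^2\gtrsim q^{d-1}M.
$$

Each $\gamma$ satisfies $\|\gamma\|_{\ell_2(\Lambda)}\lesssim\lambda^{(d-1)/2}$. By Khintchine's inequality, $\mathbb E\|Aw\|_1\gtrsim q^{1-d}\sum_\gamma\|\gamma\|_{\ell_2(\Lambda)}\gtrsim R$. $\square$

**Lemma 5.2** *Let $N\ge1$ and $m\ge CN$. There are a probability measure $\mu$ on $\mathcal P$ and nonempty compact convex subsets $V_1,\dots,V_m$ of the unit ball such that every probability measure $\nu$ on $\mathcal P$ with at most $N$ atoms satisfies*

$$
\max_i\big(\mu(h_{V_i})-\nu(h_{V_i})\big)\gtrsim\Omega(N,m).
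$$

**Proof** *Step 1: the measure.* For each $N$-point set $\Sigma\subseteq\Lambda$, let $E_\Sigma$ be spanned by $A\mathbf 1$ and by the images under $A$ of evaluation and first partial differentiation at the points of $\Sigma$. Its dimension is at most $(d+1)N+1$.

Talagrand's inequality [24] states that a convex $\Gamma$-Lipschitz function of independent random signs deviates from its mean by $s$ or more with probability at most $C\exp(-s^2/(C\Gamma^2))$. For any fixed vector $v$, symmetry gives $\mathbb E\|Aw-v\|_1\ge\mathbb E\|Aw\|_1$. By Lemma 5.1, for a suitable $C_3$,

$$
\mathbb P\big(\|Aw-v\|_1\le2R/C_3\big)\le C\exp(-M/C).
$$

Also $\|Aw\|_1\lesssim R$ for all signs, so a nearest point of $E_\Sigma$ to $Aw$ has norm $\lesssim R$. That ball of $E_\Sigma$ has an $R/C_3$-net with at most $\exp(CN)$ elements. There are at most $(3M/N)^N$ sets $\Sigma$.

Let $q$ be the least power of two with $M\ge C_4N$, where $C_4$ is large. A union bound gives signs $w$ with $\operatorname{dist}_1(Aw,E_\Sigma)\ge R/C_3$ for all $\Sigma$. The probability measure $\mu$ on $\Lambda$ proportional to $2\cdot\mathbf 1+w$ then satisfies

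$$
\operatorname{dist}_1(A\mu,E_\Sigma)\gtrsim\lambda^{-(d-1)/2}\quad\text{for all }\Sigma.\tag{14}
$$

*Step 2: the error.* Let $\nu$ be a probability measure on $\mathbb R^d$ with at most $N$ atoms. Put $\zeta=\mu-\nu$, and let $\alpha$ be the maximum of $\zeta$ over the test functions. In particular, $\int\operatorname{dist}(\cdot,\Lambda)^2d\nu\le\alpha$.

The $\beta_Q$ have disjoint supports, so $\zeta(\Theta_{u,b,\theta})$ is a sum of functions of the single variables $\theta_{j,Q}$. Their $p$th differences are $\pm U\zeta(\gamma_{u,j,Q})$. For a function on $\{0,\dots,p\}$, the maximum minus the mean is at least $2^{-p}/(p+1)$ times the absolute $p$th difference. Averaging over $(u,b)$ gives

$$
2\alpha\ge\operatorname*{mean}_{u,b}\ \max_\theta\zeta(\Theta_{u,b,\theta})-\zeta(\bar\Theta)\gtrsim\|A\zeta\|_1 .
$$

At every point, $q^{1-d}\sum_\gamma\|D^2\gamma\|\lesssim1$. Let $\Sigma$ contain a nearest point of $\Lambda$ to each atom of $\nu$. Taylor's formula gives

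$$
\operatorname{dist}_1(A\nu,E_\Sigma)\lesssim\int\operatorname{dist}(\cdot,\Lambda)^2d\nu\le\alpha .
$$

Combining the last two displays with (14), we obtain $\alpha\gtrsim\lambda^{-(d-1)/2}$.

*Step 3: the choice of $\lambda$.* There are at most $3M\exp(C_5M/(U\lambda^{d-1}))$ test functions. Choose the least power of two $\lambda\ge1$ with $U\lambda^{d-1}\ge2C_5M/L$. When $m/N$ is large, $\lambda=q$ satisfies this inequality, and the number of test functions is at most $3M\exp(L/2)\le m$. By minimality,

$$
\lambda^{d-1}\lesssim\max\{1,\ (M/L)^{(d-1)/(d+1)},\ M^{(d-1)/d}/L\}.
$$

Since $M\asymp N$, it follows that $q^{-2}\alpha\gtrsim\Omega(N,m)$.

*Step 4: transfer to $\mathcal P$.* Projecting onto a $d$-dimensional tangent space of $\mathcal P$ and rescaling gives an affine map $\Pi:\mathcal J\to\mathbb R^d$ with $\Pi(\mathcal P)\supseteq I$. By (13), for each test function the map

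$$
z\mapsto q^{-2}\Theta(q\Pi z)+C(\|z\|^2-1)
$$

is convex and uniformly bounded on $\|z\|\le2$. On the unit ball it is therefore a supremum of affine functions with bounded coefficients.

On $\mathcal P$ we have $\|c\|=1$ and $e\bullet c=1$. Hence $q^{-2}\Theta(q\Pi c)=C_6h_V(c)$ on $\mathcal P$, for some compact convex $V$ in the unit ball. Take these sets, with repetitions if necessary, and lift $\mu$ to $\mathcal P$ through $q\Pi$. Step 2, applied to the image of $\nu$ under $q\Pi$, completes the proof. $\square$

**Theorem 5.1** *Let $N\ge1$ and $m\ge CN$. There is an instance of RSIMSP with $m$ variables, one linear objective, finitely many constraints and $|T_u|=1$ that has the following properties.*

*(i) It satisfies (S) with $\kappa=3r$ and $f(x^0)-v^*=1$.*

*(ii) For every $\epsilon\ge0$ it has an $\epsilon$-solution at which $\mathrm{KKT}_N(\epsilon+\delta)$ fails for all $\delta<\Omega(N,m)/C$.*

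**Proof** Take $\mu$ and $V_1,\dots,V_{m-1}$ from Lemma 5.2 for $rN$ atoms. With sums over $i<m$, consider

$$
\begin{aligned}\min\quad&x_m-\sum_i\mu(h_{V_i})\,x_i\\ \text{s.t.}\quad&x_me-\sum_ix_iv_i\succeq0\quad\forall v_i\in V_i,\\&x_ie\succeq0\ \ (i<m),\qquad\Big(1-\sum_ix_i\Big)e\succeq0 .\end{aligned}
$$

A feasible point satisfies $x_m\ge\sum_ix_ih_{V_i}(c)$ for all $c\in\mathcal P$. Integrating against $\mu$ gives $f\ge0$ on $\mathcal F$, so $v^*=f(0)=0$.

Let $x^0=(0,\dots,0,1)$. Then $f(x^0)=1$, and the uncertain constraint has $a(x^0)=e$. On $S$ we have $|x_m|\le2$ and $\operatorname{tr}a(x)\le2r+\sqrt r$. This proves (i).

The point $\bar x=\epsilon x^0$ is an $\epsilon$-solution. If $\mathrm{KKT}_N(\epsilon+\delta)$ holds there, Lemma 3.2 gives $f-\ell\ge-\delta$. Restrict $(x_1,\dots,x_{m-1})$ to the simplex, and discard the nonnegative terms of $\ell$ that come from the simplex constraints. We obtain $z_j\succeq0$ and $v_{ij}\in V_i$ such that

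$$
x_m-\sum_i\mu(h_{V_i})x_i-\sum_{j=1}^Nz_j\bullet\Big(x_me-\sum_ix_iv_{ij}\Big)\ge-\delta
$$

on the simplex, for all real $x_m$. This forces $\sum_j\operatorname{tr}z_j=1$.

The spectral decompositions of the $z_j$ therefore define a probability measure $\nu$ on $\mathcal P$ with at most $rN$ atoms. Evaluating the inequality at the vertices of the simplex gives

$$
\mu(h_{V_i})-\delta\le\sum_jz_j\bullet v_{ij}\le\nu(h_{V_i})\qquad(i<m).
$$

By Lemma 5.2, $\delta\gtrsim\Omega(rN,m-1)\asymp\Omega(N,m)$. This proves (ii). $\square$

Fix a non-polyhedral symmetric cone and $\kappa\ge3r$, and consider the problems satisfying (S) with $f(x^0)-v^*\le1$. For sufficiently large $N$ and all $m\ge CN$, Theorems 2.1(i), 3.1(c) and 5.1 show that the worst-case increase of the tolerance lies between $\Omega(N,m)/C$ and $C\kappa\,\Omega(N,m)$. We do not claim that the dependence on $\mathcal J$ or $\kappa$ is optimal.
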